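# A Converse for Multiplicative Smoothing: Dependent Masks Save Two Orders of Interaction

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiplicative Smoothing (MuS) certifies feature attributions by averaging a classifier over random masks, which makes it Lipschitz with respect to masking. The coordinates of a mask may be dependent, a freedom that was introduced to save computation. We ask which Lipschitz classifiers MuS can express, and whether dependence lets it express more.

For $\lambda$-Lipschitz classifiers with interactions of order $d$, we show that independent masks must keep each feature with probability $\Theta(\lambda^{1/d})$, and that this suffices for any number of features. On real-valued features, no mask distribution does better. On features from a fixed finite alphabet, dependence improves the exponent for every $d\ge2$. For $d\ge 9$ the optimal probability is $\Theta(\lambda^{1/(d-2)})$, so dependence saves exactly two orders of interaction. For pairwise models it is $\lambda^{2/3}$, up to a logarithm.

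## 1 Introduction

A feature attribution is hard to trust if revealing one more feature changes the prediction it explains. Xue, Alur, and Wong [1] rule this out by making the classifier Lipschitz with respect to masking. Their method, MuS, averages a base classifier over masks that keep each feature with probability $\mu$. The average is $\mu$-Lipschitz, so it certifies stability radii of order $1/\mu$.

Their certificate uses only the Lipschitz property, and MuS is one way of obtaining it. This suggests a converse question. *If a task is solved by some $\lambda$-Lipschitz classifier, can MuS solve it with a comparable guarantee?* A negative answer would be a cost of smoothing that no training of the base classifier can remove.

The question has a second part, because the theorem of [1] constrains only the marginals of the mask. Consider a classifier that averages $N$ interactions on disjoint groups of $d$ features, so that $\lambda\approx1/N$. An independent mask is unlikely to reveal any complete group until $\mu\approx\lambda^{1/d}$. A mask that reveals one random group works at $\mu\approx\lambda$. One might therefore hope that well-chosen dependence always removes the effect of $d$.

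We determine how much of this hope is justified. Our contributions are the following.

- We prove a converse to the MuS theorem. Every $\lambda$-Lipschitz classifier of order $d$ is uniformly close to a MuS model with independent masks and $\mu=O(\lambda^{1/d})$.
- Our main result is that, on a finite alphabet, dependent masks achieve $\mu=O(\lambda^{1/(d-2)})$ for all $d\ge9$. They beat independent masks for all $d\ge2$.
- We prove matching lower bounds for both rates, and show that the gain disappears on real-valued features. These bounds also apply directly to certified radii.

We settle $d=2$ up to a logarithm. The exact exponent for dependent masks on a finite alphabet remains open for $3\le d\le8$.

## 2 Overview

Section 2.1 introduces the two classes of models that we compare, and Section 2.2 summarizes the comparison.

### 2.1 Lipschitz Classifiers and Smoothed Classifiers

We consider two classes, and write $f:\mathbb R^n\to[0,1]$ for the probability of the first. A mask $\alpha\in\{0,1\}^n$ acts on an input by the coordinate-wise product $x\odot\alpha$.

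**Definition 2.1.** A classifier $f$ is *$\lambda$-Lipschitz* if $|f(x\odot\alpha)-f(x\odot\alpha')|\le\lambda\|\alpha-\alpha'\|_1$ for all $x,\alpha,\alpha'$. It has *order $d$* if it is a sum of real-valued functions that each depend on at most $d$ features.

The number of summands is unrestricted, and they may overlap and cancel.

**Definition 2.2.** A *MuS model of rate $\mu\in(0,1]$* is a classifier
$$F(x)=\mathbb E_{s\sim\mathcal D}\,h(x\odot s),$$
where $h:\mathbb R^n\to[0,1]$ is arbitrary and $\mathcal D$ is a distribution on $\{0,1\}^n$ with $\Pr[s_i=1]=\mu$ for all $i$. It has *independent masks* if $\mathcal D$ is a product distribution.

Every MuS model of rate $\mu$ is $\mu$-Lipschitz [1]. A $\lambda$-Lipschitz classifier *certifies radius* $|2f(x)-1|/(2\lambda)$ at $x$, and for a MuS model we use $\mu$ in place of $\lambda$. On a full input this is the decremental radius of [1]. On an input masked by its explanation it is the incremental radius.

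### 2.2 The Rate Needed to Express a Classifier

**Definition 2.3.** Let $V\subseteq\mathbb R$ be a set of feature values. A rate $\mu$ *suffices* for $(V,d,\lambda,\varepsilon)$ if, for every $n$ and every $\lambda$-Lipschitz $f$ of order $d$, some MuS model $F$ of rate at most $\mu$ satisfies $|F-f|\le\varepsilon$ on $V^n$.

Both $h$ and $\mathcal D$ may be fitted to $f$, but one distribution must serve all inputs. We take $V$ to be either $\mathbb R$ or an *alphabet*, meaning a finite set $\Sigma\subset\mathbb R\setminus\{0\}$ with $|\Sigma|\ge2$. The value zero is reserved for masked features.

**Remark 2.4 (Summary of results).** Fix $d$, $\Sigma$, and a sufficiently small $\varepsilon>0$. As $\lambda\to0$, the optimal sufficient rate is as follows.

| Features | Masks | Order | Optimal rate |
|---|---|---|---|
| $\mathbb R$ or $\Sigma$ | independent | $d\ge1$ | $\Theta(\lambda^{1/d})$ |
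| $\mathbb R$ | arbitrary | $d\ge1$ | $\Theta(\lambda^{1/d})$ |
| $\Sigma$ | arbitrary | $d\ge9$ | $\Theta(\lambda^{1/(d-2)})$ |
| $\Sigma$ | arbitrary | $3\le d\le8$ | $\Omega(\lambda^{1/(d-2)})$ and $O(\lambda^{4/(3d+1)})$ |
| $\Sigma$ | arbitrary | $d=2$ | $\lambda^{2/3}$, up to a factor $O(\log(1/\lambda))$ |

## 3 Expressing Lipschitz Classifiers with MuS

We describe the constructions in Section 3.1 and state their guarantees in Sections 3.2 and 3.3. The proofs are in Appendix A.

### 3.1 Technical Overview

It is enough to estimate $f(x)$ from $x\odot s$ with small mean squared error, since clipping the estimate to $[0,1]$ gives a valid base classifier. Bounded order turns this into the problem of estimating a polynomial $p$ of degree $d$.

With independent masks, we evaluate $p$ at $x\odot s/\mu$. The variance is at most
$$\sum_{j=1}^d\mu^{-j}\sum_{|S|=j}\big(\partial_Sp(x)\big)^2 .$$
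We call the $j$-th term *level $j$*. Boundedness and the Lipschitz property together make every inner sum $O_d(\lambda)$, which gives the rate $\lambda^{1/d}$.

At the smaller rate $\lambda^{1/(d-2)}$, only levels $d$ and $d-1$ are too large. Their coefficients are constant or affine in $x$. This forces their significant part to lie in the neighborhoods of a sparse graph that does not depend on $x$, so we let the mask reveal whole neighborhoods of that graph. At level $d-2$ the coefficients are quadratic in $x$, and Section 4 shows that the input can then select which features interact.

The main obstacle is cancellation. Removing the neighborhood terms from $p$ can make the lower levels of the remainder much larger than those of $p$. We therefore choose what to remove after seeing the sample. Working from level $d$ down to level $1$, we estimate the current level, project it onto a convex set of polynomials that neighborhoods can estimate, and subtract the projection. All of this happens inside $h$, and the mask is drawn without looking at $x$.

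### 3.2 Independent Masks

**Theorem 3.1 (Converse to MuS).** There is an absolute constant $C$ such that every $\lambda$-Lipschitz classifier of order $d$ is within $\varepsilon$, on all of $\mathbb R^n$, of a MuS model with independent masks and rate at most
$$C\,(\lambda/\varepsilon^2)^{1/d}.$$

### 3.3 Exploiting Dependence

Let $\omega_2=3/2$, and let $\omega_d=\max\{d-2,\,(3d+1)/4\}$ for $d\ge3$. Then $\omega_d<d$ for all $d\ge2$, and $\omega_d=d-2$ for $d\ge9$.

**Theorem 3.2 (Dependent masks).** For every $d\ge2$ and alphabet $\Sigma$, there is a constant $C_{d,|\Sigma|}$ such that every $\lambda$-Lipschitz classifier of order $d$ is within $\varepsilon$, on $\Sigma^n$, of a MuS model with rate at most
$$C_{d,|\Sigma|}\,(\lambda/\varepsilon^2)^{1/\omega_d}.$$

Both theorems transfer certificates. Fix $\gamma>0$ and take $\varepsilon=\gamma/4$. At every input covered by the theorem where $|2f-1|\ge\gamma$, the MuS model predicts the same class as $f$ and certifies radius at least $\gamma/(4\mu)$. A radius $r$ for $f$ thus becomes $\Omega(r^{1/d})$ under Theorem 3.1 and $\Omega(r^{1/\omega_d})$ under Theorem 3.2.

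Theorem 3.1 covers masked inputs, so it transfers both kinds of radius. Theorem 3.2 covers full inputs, so it transfers predictions and decremental radii. Its model has valid incremental certificates of its own, but we do not claim that it matches $f$ on masked inputs.

## 4 Lower Bounds

We now address three questions.

**(Q1) Can independent masks do better than Theorem 3.1?** They cannot, even on binary features.

**(Q2) Is the finite alphabet necessary in Theorem 3.2?** It is, because real values can encode which features interact.

**(Q3) Can dependence save a third order?** It cannot, because two orders of interaction suffice to encode the same information in binary.

### 4.1 Hidden Groups

One construction answers all three. Fix $k,N\ge1$ and index $kN$ features by $[k]\times\mathbb Z_N$. Each *address* $a\in\mathbb Z_N^k$ partitions them into the groups
$$S_{a,t}=\{(c,\,t+a_c):c\in[k]\},\qquad t\in\mathbb Z_N.$$
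Let $P_a(u)=\frac1N\sum_t\prod_{i\in S_{a,t}}u_i$. Under the distribution $\nu_\pm$, the address $a$ is uniform, and $u\in\{-1,1\}^{kN}$ is uniform subject to $P_a(u)=\pm1$.

**Proposition 4.1.** Let $s$ be a random mask with marginals $\mu$, independent of $(a,u)$. The laws of $(a,s,u\odot s)$ under $\nu_+$ and $\nu_-$ have total variation distance at most $\mu N^{1/k}$. For independent masks, this remains true when $a$ is fixed.

*Proof.* Condition on $a$ and $s$. If $s$ contains no complete group, the visible signs are uniform under both distributions. It therefore suffices to bound the probability that some group is complete.

Suppose $s$ keeps a fraction $\theta_c$ of $\{c\}\times\mathbb Z_N$. Over a uniform address, that probability is at most
$$\min\Big\{1,\,N\prod_c\theta_c\Big\}\le\Big(N\prod_c\theta_c\Big)^{1/k}\le\frac{N^{1/k}}k\sum_c\theta_c .$$
The last expression has mean $\mu N^{1/k}$. For independent masks and fixed $a$, the probability is at most $\min\{1,N\mu^k\}\le\mu N^{1/k}$. ∎

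The proof is unchanged if $s$ also has coordinates for additional features.

### 4.2 Limits on Certified Radii

**Theorem 4.2.** Consider any of these settings:

1. inputs in $\Sigma^n$, independent masks, and $k=d$;
2. inputs in $\mathbb R^n$, arbitrary masks, and $k=d$;
3. inputs in $\Sigma^n$, arbitrary masks, and $k=d-2\ge1$.

For every $N\ge 1$ there is a $\frac1{2N}$-Lipschitz classifier $f$ of order $d$ with the following property. For every MuS model $F$ of rate $\mu$, some input $x$ has $f(x)\in\{0,1\}$ and
$$(2f(x)-1)(2F(x)-1)\le\mu N^{1/k}.\tag{1}$$
At this input $f$ certifies radius $N$, while $F$ either predicts the wrong class or certifies radius at most $N^{1/k}/2$.

*Proof.* In settings 1 and 3, read two letters of $\Sigma$ as $\pm1$ and every other real value as $0$. In each setting we define $f$ and encode $(a,u)$ as an input with $f=(1+P_a(u))/2$.

*Setting 1.* Fix $a=0$ and let $f(u)=(1+P_0(u))/2$.

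*Setting 2.* Choose distinct nonzero reals $v_{a,b}$ for all addresses $a$ and signs $b$. Let $\psi_a(v_{a,b})=b$, and let $\psi_a$ vanish at all other reals. Applying $\psi_a$ coordinate-wise, define
$$f(x)=\tfrac12+\tfrac12\sum_aP_a(\psi_a(x)).$$
The value of a feature names at most one address, so each feature lies in at most one nonzero product. Hence there are at most $N$ nonzero products, and masking a feature removes at most one and creates none. This gives the range and the Lipschitz constant. Encode $(a,u)$ by $x_i=v_{a,u_i}$.

*Setting 3.* Let $J\ge\max\{N^k,4N^2\}$ be a power of two. Assign to the addresses distinct rows $\chi_a$ of a $J\times J$ Hadamard matrix. Add $J$ features $z$, put $\hat z(a)=\langle z,\chi_a\rangle/J$, and define
$$f(z,u)=\tfrac12+\tfrac12\sum_a\hat z(a)^2P_a(u).$$
This has order $k+2$. Bessel's inequality gives $\|\hat z\|_2\le1$, so $f\in[0,1]$, and masking a coordinate of $u$ changes $f$ by at most $1/(2N)$. Masking a coordinate of $z$ moves $\hat z$ by at most $J^{-1/2}$ in Euclidean norm. By Cauchy–Schwarz, this changes $f$ by at most $J^{-1/2}\le1/(2N)$. Encode $(a,u)$ by $(\chi_a,u)$.

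In every setting, $f=1$ under $\nu_+$ and $f=0$ under $\nu_-$, and the masked input is a function of $(a,s,u\odot s)$. Proposition 4.1 gives $\mathbb E_{\nu_+}F-\mathbb E_{\nu_-}F\le\mu N^{1/k}$. This difference is the mean of the left side of (1) under $(\nu_++\nu_-)/2$, so some input satisfies (1). ∎

For $\lambda\le1/2$, take $N=\lceil1/(2\lambda)\rceil\le1/\lambda$. By (1), an error of at most $1/4$ requires $\mu\ge\lambda^{1/k}/2$. This proves the lower bounds in the first four rows of Remark 2.4.

Some restriction such as bounded order is also necessary for a converse. When $k>\log_2N$, no MuS model certifies the correct class with radius one on all inputs where $f$ certifies radius $N$.

### 4.3 Pairwise Models

At order two, the gain from dependence is half an order. Appendix A.5 proves the following counterpart to Theorem 3.2.

**Theorem 4.3.** There are absolute constants $c,\varepsilon_0>0$ such that, for every alphabet and all sufficiently small $\lambda$, any rate that suffices for $(\Sigma,2,\lambda,\varepsilon_0)$ is at least $c\,\lambda^{2/3}/\log(1/\lambda)$.

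## 5 Related Works

MuS is due to Xue et al. [1], who adapt the dependent noise of [2] to evaluate it exactly. Randomized ablation [3] and feature partitioning [4] use similar averages against sparse attacks. Side effects of additive smoothing are studied in [5].

The closest analysis of MuS is by Jin et al. [6], who show that independent masking multiplies each monomial of degree $j$ by $\mu^j$. The base classifier of Theorem 3.1 inverts this formula, and the content of the theorem is that the inverse survives clipping. We know of no earlier converse for MuS, or of a quantitative comparison of the expressive power of dependent and independent masks.

The closest mathematical work concerns the simulation of quantum queries. Aaronson and Ambainis [7] proposed estimating bounded polynomials by independent sampling. Their argument had a flaw, and [9] recovered the bound for one quantum query, which corresponds to degree two. Bravyi et al. [8] recovered it for general quantum algorithms by adaptive sampling. Nonadaptive distinguishers for the one-query case are studied in [10]. These works bound the total number of queries in terms of $n$. MuS requires one round of queries and a bound on the probability of reading each feature, known as revealment [11].

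Several of our tools are borrowed. Lemmas A.1 and A.3 are versions of the mixed-norm inequalities of Littlewood and Orlicz; see [12]. Projecting a noisy estimate onto a convex set is used for privacy in [13]. The hidden groups resemble hidden hypermatching [14], the quadratic address is the Bernstein–Vazirani construction [15], and the rounded Gaussians of Appendix A.5 follow [7].

## 6 Conclusion

At bounded interaction order, MuS expresses every Lipschitz classifier with a polynomial loss in certified radius, and a polynomial loss is unavoidable for $d\ge 2$. Dependence between mask coordinates reduces the loss on finite alphabets, by exactly two orders when $d\ge9$.

These results concern expressive power. The constants are large, and we do not address how to learn the mask distribution from data. The main open problem is the exponent for $3\le d\le8$.

## Appendix A: Proofs of Main Results

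### A.1 Bounded Polynomials

All multivariate polynomials below are multilinear of degree at most $d$, and "the cube" is $[-1,1]^n$. We write $\|p\|_\infty$ for the maximum of $|p|$ on the cube and $\|p\|_2$ for the Euclidean norm of its coefficients. Parseval's identity gives $\|p\|_2\le\|p\|_\infty$.

For $x\in\mathbb R^n$, level $j$ of $p$ at $x$ is the homogeneous polynomial
$$T_j^xp(u)=\sum_{|S|=j}\partial_Sp(x)\prod_{i\in S}u_i .$$
Thus $p(x+u)=\sum_jT_j^xp(u)$ and $\partial_iT_j^xp=T_{j-1}^x\partial_ip$. If $p$ is homogeneous of degree $j$, then $T_j^xp=p$ and $T_l^xp=0$ for $l>j$.

We use two classical facts.

- **(F1)** If a univariate polynomial $\phi$ of degree at most $d$ is bounded by $1$ on $[-1,1]$, then $|\phi(w)|\le(2|w|+1)^d$ for all complex $w$. This follows from Bernstein's growth inequality [16]. By Cauchy's estimate, the coefficients of $\phi$ are at most $3^d$ in absolute value.
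- **(F2)** For uniform $u\in\{-1,1\}^n$, we have $\|p\|_2\le3^d\,\mathbb E|p(u)|$. This follows from hypercontractivity [17, Chapter 9].

Set $K=270^d$.

**Lemma A.1.** If $x$ is in the cube and $q=T_j^xp$, then $\|q\|_\infty\le K\|p\|_\infty$ and $\sum_i\|\partial_iq\|_2\le K\|p\|_\infty$.

*Proof.* Applying (F1) on lines through the origin gives $|p|\le5^d\|p\|_\infty$ on $[-2,2]^n$. For $u$ in the cube, $q(u)$ is the coefficient of $t^j$ in $p(x+tu)$. Hence $\|q\|_\infty\le15^d\|p\|_\infty$.

Let $\sigma_i$ be the sign of $\partial_iq(u)$. Then $\sum_i|\partial_iq(u)|$ is the coefficient of $t$ in $q(u+t\sigma)$. By homogeneity, this polynomial is bounded by $2^d\|q\|_\infty$ on $[-1,1]$. So $\sum_i|\partial_iq(u)|\le90^d\|p\|_\infty$. Average over $u$ and apply (F2). ∎

Call $p$ *admissible* if $\|p\|_\infty\le1$ and $\|\partial_ip\|_\infty\le\lambda$ for all $i$. Let $p$ be admissible and $q=T_j^xp$, with $x$ in the cube and $j\ge1$. Applying Lemma A.1 to $p$ and to $\partial_ip$ gives
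$$\sum_i\|\partial_iq\|_2\le K,\qquad\|\partial_iq\|_\infty\le K\lambda,\qquad\sum_k\|\partial_k\partial_iq\|_2\le K\lambda.\tag{2}$$
The first two bounds imply
$$\|q\|_2^2\le\sum_i\|\partial_iq\|_2^2\le K^2\lambda.\tag{3}$$

**Lemma A.2.** Let $\hat x$ have independent coordinates, mean $x$, and coordinate variances at most $v$. For every $p$ and $j\ge0$,
$$\mathbb E\|T_j^{\hat x}p-T_j^xp\|_2^2\le\sum_{l>j}\binom lj v^{\,l-j}\|T_l^xp\|_2^2 .$$

*Proof.* We have
$$\partial_Sp(\hat x)-\partial_Sp(x)=\sum_{U\ne\emptyset,\ U\cap S=\emptyset}\partial_{S\cup U}p(x)\prod_{i\in U}(\hat x_i-x_i).$$
The products are orthogonal and have second moments at most $v^{|U|}$. Summing over $|S|=j$ counts each set of size $l$ exactly $\binom lj$ times. ∎

**Lemma A.3.** Let $v_k$ be affine maps into Euclidean spaces, with $\sum_k\|v_k(x)\|\le B$ on the cube. Then $\sum_k\max_x\|v_k(x)\|^2\le9B^2$, where each maximum is over the cube.

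*Proof.* Choose unit vectors $e_k$ such that $\ell_k=\langle e_k,v_k\rangle$ has $\|\ell_k\|_\infty=\max_x\|v_k(x)\|$. Write $\ell_k=c_{k0}+\sum_ic_{ki}x_i$, so that $\|\ell_k\|_\infty=\sum_{i\ge0}|c_{ki}|$. For all signs $\sigma_k$,
$$\sum_{i\ge0}\Big|\sum_k\sigma_kc_{ki}\Big|=\Big\|\sum_k\sigma_k\ell_k\Big\|_\infty\le B.$$
Averaging over $\sigma$ and using (F2) in degree one gives $\sum_i(\sum_kc_{ki}^2)^{1/2}\le3B$. By the triangle inequality in $\ell^2$, this sum is at least $(\sum_k\|\ell_k\|_\infty^2)^{1/2}$. ∎

### A.2 Proof of Theorem 3.1

Let $C=8\cdot270^2$ and $\mu=C(\lambda/\varepsilon^2)^{1/d}$. If $\mu\ge1$, use rate $1$ and $h=f$.

Otherwise, let $g_x$ be the multilinear extension of $\alpha\mapsto f(x\odot\alpha)$, which has degree at most $d$. Define $h(y)$ by clipping $g_y(\mathbf 1/\mu)$ to $[0,1]$. For $y=x\odot s$, the unclipped value is $g_x(s/\mu)$.

The polynomial $p(z)=g_x((\mathbf 1+z)/2)$ is admissible, and $p(\mathbf 1)=f(x)$. The vector $2s/\mu-\mathbf 1$ has mean $\mathbf 1$ and coordinate variances at most $4/\mu$. Lemma A.2 with $j=0$, together with (3), gives
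$$\mathbb E\big(g_x(s/\mu)-f(x)\big)^2\le dK^2\lambda(4/\mu)^d\le\varepsilon^2.$$
Clipping cannot increase the distance to $f(x)$. Therefore $|\mathbb E\,h(x\odot s)-f(x)|\le\varepsilon$. ∎

### A.3 Estimation with Dependent Samples

A *sampling scheme of rate $\mu$* draws a set of variables without looking at the input, including each with probability at most $\mu$. It outputs a number $Y$ computed from those variables and its own randomness.

**Proposition A.4.** Let $d\ge2$. Every admissible $p$ has a sampling scheme of rate $O_d((\lambda/\varepsilon^2)^{1/\omega_d})$ such that $\mathbb E(Y-p(x))^2\le\varepsilon^2$ for every $x$ in the cube.

Let $\delta>0$ and $\eta=(\lambda/\delta)^{1/\omega_d}$. It suffices to achieve rate $O_d(\eta)$ and mean squared error $O_d(\delta)$, because we can then take $\delta$ to be a small multiple of $\varepsilon^2$. We may assume $\eta\le1$, since otherwise we read every variable.

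*Proof for $d\ge3$.* Put $\rho_j=\delta\eta^j$ and $L=\lambda/\rho_d=\eta^{\omega_d-d}$. The inequalities $d-2\le\omega_d\le d$ and $4\omega_d\ge3d+1$ give
$$1\le L\le\eta^{-2},\qquad\lambda\le\rho_j\ \text{ for }j\le d-2,\qquad\lambda L^3\le\delta\eta.\tag{4}$$

**Step 1: one sparse graph for all inputs.** Join distinct variables $i$ and $k$ if
$$\|\partial_i\partial_kT_j^xp\|_2>\rho_j^2/\lambda$$
for some $x$ in the cube and some $j\in\{d-1,d\}$. Let $B_i$ consist of $i$ and its neighbors.

Level $d$ does not depend on $x$. By (2), it gives $i$ at most $K\lambda^2/\rho_d^2=KL^2$ neighbors.

Level $d-1$ is affine in $x$. By (2) and Lemma A.3,
$$\sum_k\max_x\|\partial_i\partial_kT_{d-1}^xp\|_2^2\le9K^2\lambda^2 .$$
This level therefore gives $i$ at most $9K^2(\lambda/\rho_{d-1})^4=9K^2(L\eta)^4\le9K^2L^2$ neighbors, using (4). Consequently
$$|B_i|\le m:=11K^2L^2 .$$
By symmetry, each variable belongs to at most $m$ of the sets $B_i$.

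**Step 2: every level is close to a local polynomial.** Let $\mathcal K(R)$ be the set of sums $\sum_iP_i$ in which $P_i$ uses only variables from $B_i$ and $\sum_i\|P_i\|_\infty^2\le R^2$. Let $\mathcal K_j(R)$ be the subset of homogeneous polynomials of degree $j$, including zero. These sets are compact, convex, and symmetric. The triangle inequality and Lemma A.1 give, for $x$ in the cube,
$$\mathcal K(R)+\mathcal K(R')\subseteq\mathcal K(R+R'),\qquad T_j^x\mathcal K(R)\subseteq\mathcal K_j(KR).\tag{5}$$

Set $R_*^2=K^3\lambda L$. We claim that, for all $x$ in the cube and $1\le j\le d$,
$$\operatorname{dist}\big(T_j^xp,\ \mathcal K_j(R_*)\big)^2\le2K^2\rho_j,\tag{6}$$
where distance is measured in $\|\cdot\|_2$. For $j\le d-2$, the zero polynomial is close enough, by (3) and (4).

For $j\in\{d-1,d\}$, let $q=T_j^xp$ and $H=\{i:\|\partial_iq\|_2>\rho_j\}$. By (2), $|H|\le K/\rho_j$. For $i\in H$, let $Q_i$ collect the terms of $q$ whose variables all lie in $B_i$ and whose smallest variable from $H$ is $i$.

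The polynomial $Q_i$ is obtained from $u_i\,\partial_iq(u)$ by setting some variables to zero, so $\|Q_i\|_\infty\le K\lambda$. Hence $\sum_i\|Q_i\|_\infty^2\le K^3\lambda^2/\rho_j\le R_*^2$, and $Q=\sum_iQ_i$ lies in $\mathcal K_j(R_*)$.

Every term of $q-Q$ either avoids $H$, or contains some $i\in H$ and some $k\notin B_i$. By (2) and the definition of the graph,
$$\begin{aligned}\|q-Q\|_2^2&\le\sum_{i\notin H}\|\partial_iq\|_2^2+\sum_{i\in H}\sum_{k\notin B_i}\|\partial_i\partial_kq\|_2^2\\&\le K\rho_j+\frac K{\rho_j}\cdot\frac{\rho_j^2}\lambda\cdot K\lambda\ \le\ 2K^2\rho_j .\end{aligned}$$
This proves (6).

**Step 3: correcting the levels from the top down.** Fix the input $x$. Draw masks $s^{(0)},\dots,s^{(d)}$ with all coordinates independent and Bernoulli$(\eta)$, and put $\hat x^{(j)}=x\odot s^{(j)}/\eta$. Define $R_j=(K+1)^{d-j}R_*$, so that
$$R_j=R_*+K\sum_{l>j}R_l .$$
Let $\Pi_j$ be the Euclidean projection onto $\mathcal K_j(R_j)$. Starting from $p_d=p$, compute for $j=d,\dots,1$
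$$P^{(j)}=\Pi_j\big(T_j^{\hat x^{(j)}}p_j\big),\qquad p_{j-1}=p_j-P^{(j)} .$$
This uses only sampled variables, and $p_j$ is independent of $s^{(j)}$.

Let $E_j=\mathbb E\|T_j^xp_{j-1}\|_2^2$. Later corrections have degree less than $j$, so
$$T_j^xp_i=T_j^xp_{j-1}=T_j^xp_j-P^{(j)}\qquad\text{for all }i<j.\tag{7}$$
We show that $E_j=O_d(\rho_j)$.

Write $w=T_j^xp_j$ and $\hat w=T_j^{\hat x^{(j)}}p_j$. Since $w=T_j^xp-\sum_{l>j}T_j^xP^{(l)}$, equations (5) and (6) give $\|w-\Pi_jw\|_2^2\le2K^2\rho_j$ for every outcome of the masks. Projection onto a closed convex set is nonexpansive, so
$$\|w-P^{(j)}\|_2\le\|w-\Pi_jw\|_2+\|w-\hat w\|_2 .$$
Square this inequality, apply Lemma A.2 conditionally on $p_j$, and use (7). The result is
$$E_j\le4K^2\rho_j+2^{d+1}\sum_{l>j}\eta^{\,j-l}E_l .$$
Dividing by $\rho_j$ gives $E_j/\rho_j\le4K^2+2^{d+1}\sum_{l>j}E_l/\rho_l$. Downward induction yields $E_j=O_d(\rho_j)$.

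**Step 4: the estimate.** By (5), the computed polynomial $p-p_0$ has a decomposition $\sum_iP_i$, with $P_i$ using only $B_i$, such that
$$\sum_i\|P_i\|_\infty^2\le\Big(\sum_{j=1}^dR_j\Big)^2=O_d(\lambda L).$$
Choose one as a function of $p-p_0$. Draw independent $b_i\sim\text{Bernoulli}(\eta/m)$ and output
$$Y=p_0(\hat x^{(0)})+\frac m\eta\sum_ib_iP_i(x).$$

The scheme reads the $d+1$ masks and every $B_i$ with $b_i=1$. All of these can be drawn before seeing $x$, and each variable is read with probability at most $(d+2)\eta$.

Condition on $s^{(1)},\dots,s^{(d)}$. The two terms of $Y$ are then independent, with means $p_0(x)$ and $p(x)-p_0(x)$. Lemma A.2, (7), and (4) give
$$\mathbb E(Y-p(x))^2\le\sum_{l=1}^d\eta^{-l}E_l+\frac m\eta\,O_d(\lambda L)=O_d\Big(\delta+\frac{\lambda L^3}\eta\Big)=O_d(\delta).\qquad∎$$

*Proof for $d=2$.* Here $\lambda=\delta\eta^{3/2}$. Put $\rho=\delta\eta^2$, so that $\lambda^2/(\rho\eta)=\delta$. Let $q$ be the quadratic part of $p$, with coefficients $a_{ik}$. Admissibility gives $\sum_k|a_{ik}|\le\lambda$ for every $i$.

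Let $H=\{i:\|\partial_iq\|_2>\rho\}$, and let $P$ collect the terms of $q$ that meet $H$. By (2), the absolute coefficients of $P$ sum to at most $K\lambda/\rho$, and $\|q-P\|_2^2\le K\rho$. Since $|\partial_iP(x)|\le\lambda$, we also have $\|T_1^xP\|_2^2\le2K\lambda^2/\rho$.

Estimate $p-P$ at $x\odot s/\eta$, for an independent mask $s$ of rate $\eta$. By Lemma A.2 and (3), the variance is
$$O\Big(\frac\rho{\eta^2}+\frac\lambda\eta+\frac{\lambda^2}{\rho\eta}\Big)=O(\delta).$$
Estimate $P$ by sampling each of its terms independently with probability $\eta|a_{ik}|/\lambda$ and dividing the term by that probability. This reads each variable with probability at most $\eta$, and has variance at most $K\lambda^2/(\rho\eta)=O(\delta)$. Both estimates are unbiased, and their sum is the required scheme. ∎

### A.4 Proof of Theorem 3.2

We first encode the alphabet in a cube. Let $A=|\Sigma|$. For variables $w_{ia}$ with $i\in[n]$ and $a\in\Sigma$, put
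$$\pi_i(a)=\frac{1+w_{ia}}{2A},\qquad\pi_i(0)=1-\sum_{a\in\Sigma}\pi_i(a),\qquad G(w)=\sum_{y\in(\Sigma\cup\{0\})^n}f(y)\prod_i\pi_i(y_i).$$
The polynomial $G$ is multilinear. It has degree at most $d$, because $f$ has order $d$ and each $\pi_i$ sums to one. On the cube each $\pi_i$ is a probability distribution, so $\|G\|_\infty\le1$ and $\|\partial_{ia}G\|_\infty\le\lambda/(2A)$.

Let $M=(4A+1)^d$. By (F1) on lines through the origin, $p(z)=G(2Az)/M$ is admissible. For $x\in\Sigma^n$, the point with coordinates $z_{ia}=\mathbb I[x_i=a]-1/(2A)$ lies in the cube and satisfies $Mp(z)=f(x)$.

Apply Proposition A.4 to $p$ with error $\varepsilon/M$. Set $s_i=1$ whenever the scheme reads some variable $z_{ia}$. Each marginal of $s$ is then at most $\mu=C_{d,A}(\lambda/\varepsilon^2)^{1/\omega_d}$, and as before we may assume $\mu<1$. Reveal additional features independently to make every marginal exactly $\mu$. Let $\mathcal D$ be the law of the resulting mask.

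Because $0\notin\Sigma$, the masked input $x\odot s$ determines $s$. It also determines every variable that the scheme reads, and the conditional law of the scheme's randomness given $s$ does not depend on $x$. Hence
$$h(x\odot s)=\mathbb E\big[\operatorname{clip}_{[0,1]}(MY)\,\big|\,s\big]$$
is well defined for $x\in\Sigma^n$ and $s$ in the support of $\mathcal D$. Set $h=0$ elsewhere. Then, on $\Sigma^n$,
$$|\mathbb E\,h(x\odot s)-f(x)|\le M\,\mathbb E|Y-p(z)|\le\varepsilon.\qquad∎$$

### A.5 Proof of Theorem 4.3

Let $N=\lceil\lambda^{-4/3}\rceil$. Draw an $N\times N$ matrix $W$ with independent entries, each a uniform sign with probability $N^{-1/2}$ and zero otherwise. For large $N$, the following hold together with positive probability, for an absolute constant $C_0\ge1$.

1. Every row and column has at most $2\sqrt N$ nonzero entries, and there are at least $N^{3/2}/2$ in total.
2. Any $t\le\sqrt N$ rows and columns, counted together, span at most $3t\log_2(2N)$ nonzero entries.
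3. The operator norm of $W$ is at most $\Lambda=C_0N^{1/4}$.

Property 1 holds with probability $1-o(1)$ by Chernoff bounds. For property 2, each count is binomial with mean at most $t$, and such a variable exceeds $r\ge6t$ with probability at most $2^{-r}$. A union bound leaves failure probability at most $\sum_{t\ge1}(2N)^{-2t}=o(1)$.

For property 3, we use Seginer's theorem [18]: for a matrix with i.i.d. centered entries, the expected operator norm is at most an absolute constant times the expected largest Euclidean norm of a row or column. That expectation is $O(N^{1/4})$ here, so Markov's inequality gives property 3 with probability at least $1/2$.

Fix such a $W$. Read feature values as $\pm1$ or $0$, as in Theorem 4.2, and define on $2N$ features
$$f(u,v)=\frac12+\frac{u^\top Wv}{2N\Lambda}.$$
This has order two and range in $[0,1]$. Its Lipschitz constant is at most $1/(\sqrt N\Lambda)\le\lambda$.

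Let $\nu_\pm$ be the law of the signs of a centered Gaussian vector with covariance
$$I\pm\frac1{2\Lambda}\begin{pmatrix}0&W\\W^\top&0\end{pmatrix}.$$
Then $\mathbb E_{\nu_\pm}u_iv_k=\pm W_{ik}\cdot\frac2\pi\arcsin\frac1{2\Lambda}$. By property 1,
$$\mathbb E_{\nu_+}f-\mathbb E_{\nu_-}f\ge\kappa:=\frac1{2\pi C_0^2}.$$

Fix a mask that keeps $t\le\sqrt N$ features. The retained Gaussian coordinates have covariance $I\pm Z$, where $\|Z\|_{\rm op}\le1/2$. Property 2 gives $\|Z\|_F^2=O(t\log N/\sqrt N)$.

Since $w-\log(1+w)\le w^2$ for $|w|\le1/2$, each of these two Gaussians has relative entropy at most $\|Z\|_F^2/2$ from the standard Gaussian. By Pinsker's inequality, the two laws of the masked input have total variation distance
$$O\Big(\big(t\log N/\sqrt N\big)^{1/2}\Big).$$
The same bound holds trivially for $t>\sqrt N$.

For a MuS model $F$ of rate $\mu$ we have $\mathbb E\,t=2N\mu$. Jensen's inequality therefore gives
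$$\mathbb E_{\nu_+}F-\mathbb E_{\nu_-}F=O\Big(\big(\mu\sqrt N\log N\big)^{1/2}\Big).$$
If $|F-f|\le\varepsilon_0:=\kappa/4$ on $\Sigma^n$, the left side is at least $\kappa/2$. Hence
$$\mu=\Omega\Big(\frac1{\sqrt N\log N}\Big)=\Omega\Big(\frac{\lambda^{2/3}}{\log(1/\lambda)}\Big).\qquad∎$$
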